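\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\prob}{\mathrm{Pr}}

\begin{document}
\title{\Large\textbf{Exact Sequential Tests of Dynamic Causal Effects under Arbitrary Treatment Designs, with Optimal Stopping Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many online experiments a single system is treated repeatedly, and each treatment changes its future state. Shi et al.\ (2023) modelled such experiments as Markov decision processes. Their test of the long-term treatment effect is asymptotically valid for a fixed number of looks under three designs. We construct a test of the same hypothesis whose type-I error is at most $\alpha$ in finite samples, for unlimited looks, under every adaptive design. The design need not be known, randomized or convergent. When the model has H\"older smoothness above half the state dimension, a small effect $\tau$ is detected within $(1+o(1))\,2\sigma^2\{\log(1/\alpha)+\log\log(1/\tau)\}/\tau^2$ steps. Here $\sigma^2$ is the efficiency bound for any regular occupancy density that the realized visit counts dominate, regardless of the order of the visits. A lower bound shows that the constant $2\sigma^2$ cannot be reduced. We also extend the joint normality theorem of Shi et al.\ to all designs that eventually supply enough visits.
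\end{abstract}

\section{Introduction}
A platform that compares two dispatching or pricing rules often has only one market in which to try them. It switches between the rules over time, and the rule used now affects the supply and demand seen later. Shi et al.\ (2023), hereafter SWL, describe this carryover by a Markov decision process (MDP) and test whether the new rule has the larger discounted value. Their Theorem 1 states that sieve temporal-difference statistics at $K$ fixed times are jointly asymptotically normal. Their Theorems 2 and 3 deduce asymptotic size control and nontrivial local power. The design must be Markov, strictly alternating, or updated in batches with a convergent randomized policy.

Three questions remain. (i) Can the experiment be watched indefinitely, with an error guarantee that is not an approximation? (ii) Can the design be arbitrary? A policy that chases noise need not converge, and a staged rollout never has both treatments available at the same state and time. (iii) How early can a valid test stop, and is protection against arbitrary designs compatible with that speed?

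\subsection{Contributions}
First, we give a test and a confidence sequence that are valid in finite samples, at all times and under every design (Theorem \ref{t2}). Beyond the MDP structure and bounded outcomes, this needs only a smoothness bound on the two value functions.

Second, we bound the width and the stopping time path by path (Theorem \ref{t3}). The design enters only through the number of times each treatment has been used in each small cell of the state space. No ergodicity, positivity or convergence is assumed. The leading constant is the efficiency bound of a stationary experiment with a regular occupancy density dominated by those counts. Theorem \ref{t4} and Corollary \ref{cor} show that this constant is optimal, even against tests that know the design and a one-parameter model.

Third, we extend the normality theorem of SWL (Theorem \ref{t1}). If looks are taken when preassigned visit quotas are met, our statistics have the canonical joint distribution of group sequential analysis under every design that meets the quotas.

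All three results use one new construction. It gives each observation a weight before its outcome is seen, in such a way that the weighted states integrate smooth functions with error $o(t^{-1/2})$. It works for every order of the visits and inflates the variance by an arbitrarily small factor.

\subsection{Related work}
Asymptotic inference for policy values in MDPs is developed by Shi et al.\ (2022) and Kallus and Uehara (2022). Ganesaraman and Kosorok (2026) treat batch-updated policies that converge, and Lu et al.\ (2026) allow time-varying Markov policies on finite state spaces. For bandits, Shen et al.\ (2026) obtain efficiency under a stability condition. These are limit theorems at a fixed sample size.

The closest finite-sample work is Feng et al.\ (2021). They invert a kernel Bellman loss using a Hilbert-space martingale inequality and allow unknown behavior policies; see also Zanette and Wainwright (2022). Our constraint \eqref{con1} is a weighted version of theirs. Their interval is for a fixed sample size and does not have the efficient constant. Its parametric rate relies on a density ratio that is well represented in the kernel space, which an adaptive design can prevent.

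Confidence sequences for contextual bandits (Karampatziakis et al., 2021; Waudby-Smith et al., 2024) use known propensities and have no carryover. Kueffner et al.\ (2026) derive time-uniform value bounds from confidence sets for the model, and Bonnerjee and Ramdas (2026) bound linear temporal-difference iterates. Sethi et al.\ (2026) give asymptotically optimal sequential tests for finite Markov chains. We know of no earlier exact sequential test with an optimal stopping time for a value difference in a continuous-state MDP, even under a fixed design.

We borrow several devices. The corrector of Section \ref{s:over} is a normalized form of the decorrelation recursion of Deshpande et al.\ (2018). Keeping only the first few visits to a state is a familiar way of removing adaptivity. Spending error over geometric epochs follows Darling and Robbins (1967) and Howard et al.\ (2021). Constraint \eqref{con2} is a betting martingale as in Waudby-Smith and Ramdas (2024). The lower bound adapts the argument of Farrell (1964).

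\subsection{Organization of the paper}
Section \ref{s:form} sets up the problem. Section \ref{s:test} presents the procedure and the theorems, and Section \ref{s:dis} discusses their limits. Conditions and proofs are in the appendix.

\section{Problem formulation}\label{s:form}
\subsection{The model and the hypotheses}
At time $t\ge0$ we observe a state $S_t\in[0,1]^d$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t\in[-1,1]$. Let $\F_t$ be generated by $\{S_j,A_j,Y_j\}_{j<t}$, $S_t$ and $A_t$. The causal assumptions of SWL imply
\begin{equation}\label{mdp}
\prob(S_{t+1}\in\cdot\mid\F_t)=\mathcal P(\cdot\,;A_t,S_t),\qquad \E(Y_t\mid\F_t)=r_{A_t}(S_t),
\end{equation}
which we assume throughout. A \emph{design} is any rule that chooses $A_t$ from $S_t$, the earlier data and independent randomization.

Write $P_af(s)=\int f(s')\mathcal P(ds';a,s)$ and fix $\gamma\in(0,1)$. Always using treatment $a$ has value $V_a=\sum_{j\ge0}\gamma^jP_a^jr_a$. For a known reference density $g$ and a pair of functions $v=(v_0,v_1)$, put
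\[
\tau(v)=\int(v_1-v_0)g,\qquad \varepsilon_j(v)=Y_j+\gamma v_{A_j}(S_{j+1})-v_{A_j}(S_j).
\]
The average treatment effect is $\tau_0=\tau(V)$, and we test $H_0:\tau_0\le0$ against $H_1:\tau_0>0$. By the Bellman equation, $\varepsilon_j=\varepsilon_j(V)$ has mean zero given $\F_j$, under every design.

Fix $\kappa>d/2$ and let $\|\cdot\|_\kappa$ be the norm of the H\"older space $C^\kappa$. Let $H$ be a Sobolev space of some order in $(d/2,\kappa)$, normed so that $\|f\|_\infty\le\|f\|_H$. Define
\[
\mathcal V(B)=\{v:\ \|v_a\|_\kappa\le B,\ \|v_a\|_\infty\le(1-\gamma)^{-1},\ a=0,1\}.
\]
On this set $|\varepsilon_j(v)|\le\eb:=2/(1-\gamma)$.

\subsection{The information supplied by a design}
Except for Theorem \ref{t2}, our results use Conditions C1 and C2 of Appendix \ref{a:cond}, which involve a constant $C_0$. C1 says that $V_a$, $g$ and the transition density $p(s';a,s)$ are $\kappa$-smooth. C2 says that the conditional variance $\sigma_a^2(s)$ of $\varepsilon_j$ is positive and H\"older continuous. Neither concerns the design.

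Let $\nu_a=\sum_{j\ge0}\gamma^j(P_a^*)^jg$, where $P_a^*f=\int p(\cdot\,;a,s)f(s)ds$. For a pair $m=(m_0,m_1)$ of positive functions, define
\[
\sigma^2(m)=\sum_{a=0,1}\int\frac{\nu_a^2\sigma_a^2}{m_a}.
\]
When $m$ is the time-averaged density of the state--treatment pair, this is the efficiency bound of Kallus and Uehara (2022). It is also the limiting variance in SWL, whose density ratio is $(1-\gamma)\nu_a/m_a$.

For $k\ge1$ put $n=2^k$, and call the times $n/2<t\le n$ \emph{epoch} $k$. Let $h$ be the largest number in $\{1,1/2,1/4,\dots\}$ with $h^d\le k^2/n$. The \emph{cells} of epoch $k$ are the dyadic cubes of side $h$, so $nh^d\asymp k^2$. A time $j\ge1$ with $A_j=a$ and $S_j\in Q$ is an \emph{$a$-visit} to $Q$. Let $N_t(a,Q)$ count these visits before time $t$, and let $\mathcal M=\{m:\ m_a\ge1/C_0,\ \|m_a\|_{1/2}\le C_0\}$.

\medskip\noindent\textbf{Definition 1.} A pair $m$ is \emph{covered} at time $t$ if $N_t(a,Q)\ge t\int_Qm_a$ for both treatments and all cells of the current epoch. The \emph{realized variance} $\widetilde\sigma_t^2$ is the minimum of $\sigma^2(m)$ over covered $m\in\mathcal M$, and is $\infty$ if there is none.

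\medskip
Thus $\widetilde\sigma_t$ is bounded whenever every cell has $th^d/C_0$ visits of each kind. To interpret it further, let $\bar\mu_{t,a}$ be $t^{-1}$ times the sum over $1\le j<t$ of the conditional densities of $(S_j,A_j=a)$ given $\F_{j-1}$. The difference $N_t(a,Q)-t\int_Q\bar\mu_{t,a}$ is a martingale with increments at most one and variation at most $C_0nh^d$. By the inequality of Freedman (1975) and a union bound, for each $\eta>0$ there is $c>0$ such that, for large $k$,
\begin{equation}\label{counts}
\prob\Big\{\max_{a,Q,\,t\le n}\Big|N_t(a,Q)-t\int_Q\bar\mu_{t,a}\Big|>\eta nh^d\Big\}\le e^{-ck^2}.
\end{equation}
Suppose the assignment probabilities have bounded $C^{1/2}$ norm in the current state, with any dependence on the past. Then $\bar\mu_t$ lies in a fixed H\"older ball. After enlarging $C_0$, \eqref{counts} gives $\widetilde\sigma_t^2\le(1+o(1))\sigma^2(\bar\mu_t)$ whenever $\bar\mu_t$ is bounded away from zero.

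\section{Testing procedure}\label{s:test}
\subsection{Toy examples}
In both examples $d=1$, the states are independent and uniform, and $g=1$.

\medskip\noindent\textbf{Example 1.} Let the outcomes be independent fair signs, so that $V_0=V_1=0$. Assign treatments by a fair coin until time $T/2$, and divide the state space into $q$ equal bins. Afterwards, give the control with probability $u=3/4$ in bins where its earlier outcomes have a positive sum, and with probability $u=1/4$ elsewhere. This is a batch design whose policy does not converge.

Apply the statistic of SWL at time $T$ with the histogram basis. For fixed $q$ the empirical transition matrices converge to the uniform one. So the estimate is asymptotically $(1-\gamma)^{-1}$ times the average over bins of the difference in mean outcomes, and the bins are asymptotically independent. After multiplication by $\sqrt{T/q}$, the treated mean in a bin has a centered limit. The control mean tends to $(Z/2+\sqrt{u/2}\,Z')/(1/4+u/2)$, where $Z,Z'$ are independent standard normal and $u=3/4$ exactly when $Z>0$. This limit has expectation $(8/5-8/3)/\sqrt{8\pi}<0$. The variance estimate has a limit of at most $16/\{3(1-\gamma)^2\}$. The statistic is therefore of order $\sqrt q$. If $q\to\infty$ slowly, the type-I error tends to one.

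\medskip\noindent\textbf{Example 2.} Until time $T/2$, use the new treatment exactly when $S_t<1/2$. Afterwards, use it exactly when $S_t\ge1/2$. No assignment is randomized, and at no time can a state receive both treatments. Yet $\bar\mu_T$ tends to $(1/2,1/2)$, as it does under a fair coin.

\medskip
Example 1 shows that a different statistic is needed. Example 2 suggests that its performance should depend only on the accumulated counts.

\subsection{An overview of the proposal}\label{s:over}
Fix an epoch $k$. We construct $\F_j$-measurable weights $w_j$, $1\le j<n$, by reading the data in order from the start. The two treatments are handled separately, so fix $a$ and write ``visit'' for $a$-visit.

For a cube $Q$, let $\psi_Q$ be a basis of the polynomials of degree less than $\kappa$ that is orthonormal under the uniform law on $Q$. We obtain it by rescaling one fixed basis, so $\|\psi_Q\|^2\le b_0$ on $Q$ for a constant $b_0$. A \emph{corrector} on $Q$ with cap $\rho$ holds a vector $z$, initially equal to a given target. At each later visit $j$ to $Q$ it outputs a number $o_j$ and updates $z$:
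\begin{equation}\label{corr}
o_j=\min(\rho,\|z\|/b_0)\,\psi_Q(S_j)^\top z/\|z\|,\qquad z\leftarrow z-o_j\psi_Q(S_j).
\end{equation}
It outputs zero if $z=0$.

A \emph{plan} consists of a pair $\mu$ of positive, rational-valued dyadic step functions, an integer cap $\rho\ge1$, a power of two $R$, and an integer $1\le L<R^d$. The dyadic cubes of side $Rh$ are called \emph{blocks}. We use a plan only when $Rh\le1$ and $\mu$ is constant on blocks, which holds for large $k$.
\begin{enumerate}
\item Cell $Q$ has quota $n_{a,Q}=\lceil n\int_Q\mu_a\rceil$. Its first $n_{a,Q}$ visits get base weight $w_j^\circ=nh^d/n_{a,Q}$, and later visits get base weight zero. Once the quota is filled, the cell has discrepancy $D_Q(F)=n\int_QF-\sum w_j^\circ F(S_j)$, the sum being over its visits.
\item In each block, the first $R^d-L$ cells to fill are \emph{early} and the others are \emph{late}. When the last early cell of a block $Q'$ fills, start a corrector on $Q'$ with target $\sum_{Q\text{ early}}D_Q(\psi_{Q'})$.
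\item When a late cell $Q$ fills, start a corrector on $Q$ with target $D_Q(\psi_Q)$.
\item The weight $w_j$ is $w_j^\circ$ plus the outputs of the correctors at time $j$.
\end{enumerate}
At most two correctors act at any time, so $|w_j|\le W:=\max_a\|1/\mu_a\|_\infty+2\rho\sqrt{b_0}$.

The distinction between early and late cells is what preserves efficiency. Correcting a cell from its own visits costs a constant factor in variance, so we do this for only a few cells. Correcting at the scale of a block is cheap, but needs further visits, and the late cells are certain to supply them.

With sums over $1\le j<t$, define
\begin{align*}
M_{t,a}(v,\phi)&=\frac1n\sum_j\I(A_j=a)\,w_j\phi(S_j)\,\varepsilon_j(v),\\
\Lambda_{t,a}(\phi,f)&=\frac1n\sum_j\I(A_j=a)\,w_j\phi(S_j)\{f(S_j)-\gamma f(S_{j+1})\},
\end{align*}
and let $\|M_t(v)\|=\max_a\sup_{\|\phi\|_H\le1}|M_{t,a}(v,\phi)|$.

\subsection{Asymptotic properties under general treatment designs}
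Given a plan and a time $t$, let $\widehat v$ minimize $\|M_t(v)\|$ over $\mathcal V(k)$. Let $\widehat\nu_a$ minimize $\sup_{\|f\|_\kappa\le1}|\Lambda_{t,a}(\phi,f)-\int fg|$ over $\|\phi\|_\kappa\le k$. Both sets are compact in the uniform norm, so measurable minimizers exist. Put
\[
\widehat\tau=\tau(\widehat v)+M_{t,1}(\widehat v,\widehat\nu_1)-M_{t,0}(\widehat v,\widehat\nu_0),\qquad
\widehat\sigma^2=\frac1n\sum_{j<t}w_j^2\,\widehat\nu_{A_j}^2(S_j)\,\varepsilon_j^2(\widehat v).
\]
Fix positive pairs $m^{(1)}\le\dots\le m^{(K)}$ in $C^{1/2}$. Look $l$ is taken at the first time $T_l\le n$ at which $N_{T_l}(a,Q)\ge n\int_Qm_a^{(l)}$ for all $a$ and $Q$.

\begin{thm}[Limiting distributions]\label{t1}
There are plans for the $K$ looks, depending on $k$ but not on the model or the design, with the following property. Suppose C1 and C2 hold, and that $T_K$ exists with probability tending to one as $k\to\infty$. Then the estimators at the looks satisfy $\widehat\sigma_l-\sigma(m^{(l)})\to0$ in probability. The variables $\sqrt n(\widehat\tau_l-\tau_0)/\widehat\sigma_l$ are jointly asymptotically normal, with mean zero and covariance $\sigma(m^{(l')})/\sigma(m^{(l)})$ for $l\le l'$. The design may vary with $k$. So may the model, provided $C_0$ is fixed and each $\sigma(m^{(l)})$ converges.
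\end{thm}

This is the canonical joint distribution, so the boundaries of Lan and DeMets (1983) apply without a bootstrap. The theorem covers both examples. It does require the quotas to be chosen in advance. The next section removes that requirement, along with the approximation.

\subsection{Sequential monitoring with exact error control}
Choose error allocations $\alpha_k\ge0$ with $\sum_k\alpha_k\le\alpha<1$, and radii $B_k\ge2$. Write $\beta_k=\log(1/\alpha_k)$. No look is taken in an epoch with $\alpha_k=0$. Our default is $\alpha_k=\alpha/\log_2(k+1)-\alpha/\log_2(k+2)$, for which $\beta_k=\log(1/\alpha)+(1+o(1))\log k$.

A \emph{rule} consists of a plan, two polynomials $\phi_0,\phi_1$ with rational coefficients, and a rational $\chi>0$. Enumerate the rules as $i=1,2,\dots$. For rule $i$ in epoch $k$, put
\[
x=\beta_k+\log(6\cdot2^i),\qquad\lambda=\chi\sqrt{2x/n},\qquad X_j(v)=(2A_j-1)\,w_j\,\phi_{A_j}(S_j)\,\varepsilon_j(v).
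\]
Then $|X_j(v)|\le\bar X:=\eb W\max_a\|\phi_a\|_\infty$. The rule is \emph{active} if $i\le k$, its plan can be used, and $\lambda\bar X\le1/2$. For $t$ in epoch $k$, let $\mathcal C_t$ be the set of $v\in\mathcal V(B_k)$ such that every active rule satisfies
\begin{gather}
\|M_t(v)\|\le\eb W\sqrt{2x/n},\label{con1}\\
\prod_{1\le j<t}\{1+\lambda X_j(v)\}\le e^x,\qquad\prod_{1\le j<t}\{1-\lambda X_j(v)\}\le e^x.\label{con2}
\end{gather}
The interval $\mathrm{CI}_t$ is the convex hull of $\tau(\mathcal C_t)$. We reject $H_0$ at the first time $\widehat T$ at which $\mathcal C_t$ contains no $v$ with $\tau(v)\le0$. These objects are measurable, because the constraints are continuous on a compact set. The procedure uses neither the design nor $C_0$.

\begin{thm}[Type-I error]\label{t2}
Suppose $\|V_a\|_\kappa\le B_k$ for $a=0,1$ and all $k$ with $\alpha_k>0$. Under every design, with probability at least $1-\alpha$, we have $\tau_0\in\mathrm{CI}_t$ at all looks. In particular, $\prob(\widehat T<\infty)\le\alpha$ under $H_0$.
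\end{thm}

If no bound on $\|V_a\|_\kappa$ is known, take $B_k=k+1$. The guarantee is then exact as soon as the first look is late enough, which it eventually is in the asymptotic regime of SWL.

\begin{thm}[Width and power]\label{t3}
Assume C1 and C2, and let $0<\epsilon<1$. There is a constant $C$, depending on $\epsilon$ and $C_0$ but not otherwise on the model, the design, $\{\alpha_k\}$ or $\{B_k\}$, such that the following hold. Call epoch $k$ regular if $B_k^C(\beta_k+1)\le2^k$.
\begin{itemize}
\item[(a)] In a regular epoch, with probability at least $1-\epsilon\alpha_k-2^{-k}$, all of its times $t$ satisfy
\[
\mathrm{length}(\mathrm{CI}_t)\le2(1+\epsilon)\,\widetilde\sigma_t\sqrt{2(\beta_k+C)/t}.
\]
\item[(b)] Let $\tau_0>0$. With probability at least $1-\epsilon$, the test rejects no later than the first time $t$ in a regular epoch at which
\begin{equation}\label{stop}
\frac{t\tau_0^2}{2\widetilde\sigma_t^2}\ge(1+\epsilon)\beta_k+C.
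\end{equation}
\end{itemize}
\end{thm}

Take $B_k$ constant or equal to $k+1$. With the default allocation, (a) and the Borel--Cantelli lemma show that the half-width is at most $(1+o(1))\widetilde\sigma_t\sqrt{2\log\log t/t}$ almost surely. With a finite horizon $T$, one may spend a fixed share of $\alpha$ in the epoch containing $T$. Then (b) gives power tending to one whenever $\sqrt T\tau_0\to\infty$ and $\widetilde\sigma_T$ stays bounded. This is the detection rate of SWL, under a condition on the final counts alone.

We next show that \eqref{stop} is sharp. Fix a smooth model with $\tau_0=0$, as in Condition C3, and a positive pair $m\in C^\kappa$. With all quantities computed in this model, put
\[
\xi_j=\frac{(2A_j-1)\,\nu_{A_j}(S_j)\,\varepsilon_j}{m_{A_j}(S_j)\,\sigma^2(m)},\qquad I_t=\sum_{j<t}\E_0(\xi_j^2\mid\F_j).
\]
For small $\delta\ge0$, let $\prob_\delta$ be the model in which the conditional law of $(Y_j,S_{j+1})$ is multiplied by $1+\delta\xi_j$. Its treatment effect is $\delta+O(\delta^2)$; see Appendix \ref{a:low}. When the occupancy at time $t$ is close to $m$, the information $I_t$ is close to $t/\sigma^2(m)$.

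\begin{thm}[Optimality]\label{t4}
Assume C3 and let $0<\epsilon<1$. Under any design, let $T'$ be the rejection time of any test with $\prob_0(T'<\infty)\le\alpha$. Put $\delta_l=2^{-l}$. As $J\to\infty$, uniformly over $\alpha$, designs and tests,
\[
\frac1J\sum_{l=J+1}^{2J}\prob_{\delta_l}\big\{T'<\infty,\ \delta_l^2I_{T'}/2\le(1-\epsilon)\log(J/\alpha)\big\}\le\alpha+o(1).
\]
\end{thm}

\begin{cor}\label{cor}
Assume C3. Suppose the design makes $\|\bar\mu_t-m\|_\infty\to0$ in $\prob_\delta$-probability as $t\to\infty$ and $\delta\to0$. Use the default allocation and a constant radius, and put
\[
t^*(\delta)=2\sigma^2(m)\{\log(1/\alpha)+\log\log(1/\delta)\}/\delta^2.
\]
Then $\prob_\delta\{\widehat T\le(1+\epsilon)t^*(\delta)\}\to1$ as $\delta\to0$, uniformly in $\alpha$. For any level-$\alpha$ test, $\prob_\delta\{T'\le(1-\epsilon)t^*(\delta)\}$ is at most $\alpha+o(1)$ on average over $\delta=\delta_{J+1},\dots,\delta_{2J}$.
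\end{cor}

The corollary applies to smooth Markov designs with probabilities in $(0,1)$, and to the alternating design, when $p$ is bounded away from zero. Indeed, the convergence of $\bar\mu_t$ then follows from Doeblin's condition and the equicontinuity of $p$. Under these designs, validity against all other designs costs nothing to first order.

\section{Discussion}\label{s:dis}
The results do not dominate those of SWL in every respect. Our state space is a cube. The threshold $\kappa>d/2$ is the one that their conditions require for H\"older classes. However, Theorems \ref{t1} and \ref{t3} impose smoothness on the transition density, where they impose it on the density ratio.

The exact test is optimal to first order as $\tau_0\to0$ with open-ended monitoring. At a fixed level and horizon it pays the additive constant in \eqref{stop}, and a Gaussian test can be more powerful where it is valid. For very rough designs, Theorem \ref{t3} uses only a regular minorant of the counts, and we do not claim that its constant is then optimal.

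Finally, the procedure stores the data and solves an infinite-dimensional optimization problem, and its constants have not been optimized. We report no numerical study. An efficient implementation remains open.

\appendix
\section{Technical conditions}\label{a:cond}
\noindent\textbf{C1.} The kernel $\mathcal P$ has a density $p(s';a,s)$. For some $C_0\ge1$ and all $a,s,s'$, the functions $V_a$, $g$, $p(\cdot\,;a,s)$ and $p(s';a,\cdot)$ have $C^\kappa$ norm at most $C_0$.

\smallskip\noindent\textbf{C2.} $\mathrm{Var}(\varepsilon_j\mid\F_j)=\sigma^2_{A_j}(S_j)$, where $\sigma_a^2\ge1/C_0$ and $\|\sigma_a^2\|_{1/2}\le C_0$.

\smallskip\noindent\textbf{C3.} The effect is zero and $g\in C^\kappa$. Given $\F_j$, the pair $(Y_j,S_{j+1})$ has a density $p(y,s';A_j,S_j)$ with respect to the product of a fixed probability measure and Lebesgue measure. This density has uniformly bounded $C^\kappa$ norms in $s'$ and in $s$, and $\sigma_a^2$ is bounded away from zero.

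\section{Technical proofs}
\subsection{Preliminaries}
We use standard facts about function spaces on a cube. The space $C^\kappa$ is an algebra and embeds compactly in $H$. Polynomials are dense in $H$. Evaluation at $s$ is represented by an element $e_s\in H$ with $\|e_s\|_H\le1$. For all sufficiently small $\zeta>0$,
\begin{equation}\label{interp}
\|f\|_H\le C\|f\|_2^{2\zeta}\|f\|_\kappa^{1-2\zeta}.
\end{equation}
We fix such a $\zeta<\kappa/d-1/2$.

We also use Theorem 3.5 of Pinelis (1994). If a martingale in a separable Hilbert space starts at zero and has at most $n$ increments, each of norm at most $b/n$, then
\begin{equation}\label{pin}
\prob\big(\text{its norm ever exceeds }b\sqrt{2y/n}\,\big)\le2e^{-y}.
\end{equation}

Under C1, both $\|P_af\|_\kappa$ and $\|P_a^*f\|_\kappa$ are at most $C_0\|f\|_1$. Since $\nu_a=g+\gamma P_a^*\nu_a$ and $\int\nu_a=(1-\gamma)^{-1}$,
\begin{equation}\label{nu}
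\|\nu_a\|_\kappa\le\frac{C_0}{1-\gamma},\qquad\int\nu_a(f-\gamma P_af)=\int fg.
\end{equation}
If $u=f-\gamma P_af$ with $f$ bounded, then $\|P_af\|_\infty\le\|P_au\|_\infty/(1-\gamma)\le C\|u\|_2$. Hence
\begin{equation}\label{res}
\|f\|_2\le C\|u\|_2,\qquad\|f\|_\kappa\le C\|u\|_\kappa.
\end{equation}

\subsection{Properties of the weights}
\begin{lemma}\label{l1}
Consider a corrector on a cube $Q$ with target $z^0$. Always $\sum o_j^2\le2\rho\|z^0\|$. Under C1, for every $\theta\in(0,1)$ there is $c(\theta)>0$, depending only on $\theta,C_0,d,\kappa$, such that the following holds with probability at least $1-e^{-\theta n|Q|/4}$. If $\|z^0\|\le c(\theta)\rho n|Q|$, then at any time $t\le n$ by which the corrector has received $\theta n|Q|$ visits, $\|z\|\le C\rho e^{-c'n|Q|}$. Here $C,c'>0$ depend on the same quantities.
\end{lemma}
\begin{proof}
In \eqref{corr}, write $u=\psi_Q(S_j)^\top z/\|z\|$ and $b=\min(\rho,\|z\|/b_0)$. The updated vector $z'$ satisfies
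\[
\|z'\|^2=\|z\|^2-2bu^2\|z\|+b^2u^2\|\psi_Q(S_j)\|^2\le\|z\|^2-bu^2\|z\|.
\]
So $\|z'\|\le\|z\|-bu^2/2$. Summing gives $\sum o_j^2\le\rho\sum bu^2\le2\rho\|z^0\|$.

A nonzero polynomial vanishes on a null set. By compactness of the unit sphere, there is therefore $\iota\in(0,1)$ such that, for every unit vector $e$, the set $\{s\in Q:|\psi_Q(s)^\top e|<\iota\}$ has volume at most $\theta|Q|/(8C_0)$. Call a time $j<n$ bad if the corrector is running, $z\ne0$, $S_j\in Q$ and $|u|<\iota$. The state of the corrector before time $j$ is $\F_{j-1}$-measurable, and $S_j$ has conditional density at most $C_0$. So $j$ is bad with conditional probability at most $\theta|Q|/8$, whatever the design. The number $N$ of bad times thus has $\E e^N\le\exp\{(e-1)\theta n|Q|/8\}$, and $\prob(N\ge\theta n|Q|/2)\le e^{-\theta n|Q|/4}$.

Outside this event, either $z$ reaches zero or at least $\theta n|Q|/2$ of the visits are not bad. Each such visit reduces $\|z\|$ by at least $\iota^2b/2$. Put $c(\theta)=\iota^2\theta/8$. After $\lceil\theta n|Q|/4\rceil$ of these visits we must have $\|z\|\le b_0\rho$. Each of the remaining ones multiplies $\|z\|$ by at most $1-\iota^2/(2b_0)$.
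\end{proof}

Call a time $t\le n$ \emph{$\theta$-complete} for a plan if $N_t(a,Q)\ge n_{a,Q}+\theta nh^d$ for all $a$ and all cells $Q$. In the next two lemmas, constants may depend on the plan, $\theta$ and $C_0$.

\begin{lemma}\label{l2}
Assume C1 and let $\theta,\eta\in(0,1)$. There are $\rho,R,L$, depending only on $\theta,\eta,C_0,d,\kappa$, with the following property. For every $\mu$, all large $k$ and every design, with probability at least $1-e^{-ck^2}$, all $\theta$-complete times $t$ satisfy $\sum_{j<t}(w_j-w_j^\circ)^2\le\eta^2n$ and
\begin{equation}\label{quad}
\Big|\frac1n\sum_{j<t}\I(A_j=a)w_jF(S_j)-\int F\Big|\le Cn^{-1/2-\zeta}\|F\|_\kappa\qquad(F\in C^\kappa,\ a=0,1).
\end{equation}
\end{lemma}
\begin{proof}
Write $\ell=L/R^d$. The functional $D_Q$ is $nh^d$ times a difference of two probability measures on $Q$. So the target of a late cell has norm at most $2\sqrt{b_0}\,nh^d$. On a cell inside a block $Q'$, the vector $\psi_{Q'}$ oscillates by at most $b_1/R$, where $b_1$ depends only on $d$ and $\kappa$. So the target of a block has norm at most $b_1n|Q'|/R$. Lemma \ref{l1}, summed over all correctors of both treatments, gives
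\[
\sum_j(w_j-w_j^\circ)^2\le8\rho n\,(2\sqrt{b_0}\,\ell+b_1/R).
\]
Choose first $\rho\ge2\sqrt{b_0}/c(\theta)$. Next choose a dyadic $\ell\in(0,1)$ with $16\rho\sqrt{b_0}\,\ell\le\eta^2/2$. Finally choose $R$ so large that $\ell R^d$ is an integer, $8\rho b_1/R\le\eta^2/2$ and $b_1/R\le c(\theta\ell)\rho$. This proves the first claim.

By a $\theta$-complete time, each late cell has received at least $\theta nh^d$ visits after filling. These visits come after the corrector of its block $Q'$ has started. That corrector has therefore received at least $L\theta nh^d=\theta\ell n|Q'|$ visits. So Lemma \ref{l1} applies to all correctors. There are $O(n)$ of them and $nh^d\asymp k^2$. With the stated probability, every residual $z$ thus has norm at most $Ce^{-ck^2}$.

The discrepancy of each cell is assigned to exactly one corrector. Hence, if $F^*$ is a polynomial of degree less than $\kappa$ on each block, then $n\int F^*-\sum_j\I(A_j=a)w_jF^*(S_j)$ is a sum over correctors. Each term is the inner product of a residual with the coefficient vector of $F^*$ on that cube, and this vector has norm at most $\|F^*\|_\infty$. Let $F^*$ be the blockwise Taylor polynomial of $F$. Then $\|F-F^*\|_\infty\le C(Rh)^\kappa\|F\|_\kappa$. Since $|w_j|\le W$, the left side of \eqref{quad} is at most $C(h^\kappa+e^{-ck^2})\|F\|_\kappa$. Finally, $h^\kappa\le(k^2/n)^{\kappa/d}\le Cn^{-1/2-\zeta}$.
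\end{proof}

Define the martingale $\Xi_t=M_{t,1}(V,\nu_1)-M_{t,0}(V,\nu_0)$.

\begin{lemma}\label{l3}
Assume C1 and C2, and take a plan from Lemma \ref{l2}. Let $y\ge1$, $B\ge1$ and $\Delta=\sqrt{2y/n}\le1$. For large $k$, with probability at least $1-10e^{-y}-e^{-ck^2}$, the following hold at all $\theta$-complete times, together with the conclusions of Lemma \ref{l2}. First,
\begin{gather}
\|M_t(V)\|\le\eb W\Delta,\qquad\Big|\frac1n\sum_{j<t}w_j^2\nu_{A_j}^2(S_j)\{\varepsilon_j^2-\sigma_{A_j}^2(S_j)\}\Big|\le C\Delta,\label{noise}\\
\Big|\Lambda_{t,a}(\phi,f)-\int\phi(f-\gamma P_af)\Big|\le C\Delta\|\phi\|_H\|f\|_H+C\Delta^{1+\zeta}\|\phi\|_\kappa\|f\|_\kappa\label{bil}
\end{gather}
for all $\phi,f\in C^\kappa$. Second, every $v\in\mathcal V(B)$ with $\|M_t(v)\|\le\eb W\Delta$ satisfies $\|v_a-V_a\|_H\le CB\Delta^\zeta$ and
\begin{equation}\label{exp}
\big|\tau(v)-\tau_0-\Xi_t+M_{t,1}(v,\nu_1)-M_{t,0}(v,\nu_0)\big|\le CB\Delta^{1+\zeta}.
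\end{equation}
\end{lemma}
\begin{proof}
The weights are $\F_j$-measurable, so we may apply \eqref{pin} to five martingales. Two are $n^{-1}\sum_j\I(A_j=a)w_j\varepsilon_je_{S_j}$, $a=0,1$, and the third is the scalar sum in \eqref{noise}. These give \eqref{noise}. The last two take values in $H\otimes H$:
\[
\frac1n\sum_j\I(A_j=a)\,w_j\,e_{S_j}\otimes\{e_{S_{j+1}}-\E(e_{S_{j+1}}\mid\F_j)\}.
\]
Pairing these with $\phi\otimes f$ shows that replacing $f(S_{j+1})$ by $P_af(S_j)$ changes $\Lambda_{t,a}(\phi,f)$ by at most $2W\Delta\|\phi\|_H\|f\|_H$. Now apply \eqref{quad} to $F=\phi(f-\gamma P_af)$ and note that $n^{-1/2-\zeta}\le\Delta^{1+\zeta}$. This proves \eqref{bil}.

Put $f=v_a-V_a$, so that $\|f\|_\kappa\le CB$ and
\begin{equation}\label{diff}
M_{t,a}(V,\phi)-M_{t,a}(v,\phi)=\Lambda_{t,a}(\phi,f).
\end{equation}
Take $\phi=f-\gamma P_af$. The left side is at most $CB\Delta$ in absolute value, so \eqref{bil} gives $\|\phi\|_2^2\le CB^2\Delta$. Then \eqref{res} and \eqref{interp} give $\|f\|_H\le CB\Delta^\zeta$. Next take $\phi=\nu_a$ in \eqref{diff}. By \eqref{bil} and \eqref{nu}, the right side differs from $\int fg$ by at most $CB\Delta^{1+\zeta}$. Subtracting the two treatments yields \eqref{exp}.
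\end{proof}

\subsection{Proof of Theorem \ref{t1}}
\textbf{Part 1: a fixed plan.} Fix a look, write $m=m^{(l)}$, and let $e\ge4$ be an integer. Put $\eta=1/e$ and choose a step pair with $(1-2\eta)m\le\mu\le(1-\eta)m$. Take $\rho,R,L$ from Lemma \ref{l2}, with the constant $e$ in place of $C_0$ and $\theta=\frac\eta2\min(1,\inf m)$. For large $k$, the time $t=T_l$ is $\theta$-complete. Consider models that satisfy C1 and C2 with constant $e$, and apply Lemma \ref{l3} with $y=B=k$.

For large $k$ we have $V\in\mathcal V(k)$ and $\|\nu_a\|_\kappa\le k$. Thus $\|M_t(\widehat v)\|\le\|M_t(V)\|\le\eb W\Delta$, and \eqref{exp} applies to $\widehat v$. By \eqref{bil} and \eqref{nu}, the criterion defining $\widehat\nu_a$ is at most $C\Delta$ at $\nu_a$, and hence at $\widehat\nu_a$. Using \eqref{bil} again,
\[
\Big|\int(\widehat\nu_a-\nu_a)(f-\gamma P_af)\Big|\le Ck\Delta\|f\|_\kappa.
\]
Choose $f$ with $f-\gamma P_af=\widehat\nu_a-\nu_a$. Then \eqref{res} and \eqref{interp} give $\|\widehat\nu_a-\nu_a\|_H\le Ck\Delta^\zeta$. Combining this with \eqref{exp} and \eqref{noise},
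\begin{equation}\label{lin}
|\widehat\tau_l-\tau_0-\Xi_t|\le Ck\Delta^{1+\zeta},\qquad\Big|\widehat\sigma_l^2-\frac1n\sum_{j<t}w_j^2(\nu_{A_j}^2\sigma_{A_j}^2)(S_j)\Big|\le Ck\Delta^\zeta.
\end{equation}
The first bound is $o(n^{-1/2})$ and the second is $o(1)$.

Let $w_j^{(l)}=1/m_a(S_j)$ on the first $\lfloor n\int_Qm_a\rfloor$ of the $a$-visits to each cell $Q$, and let $w_j^{(l)}=0$ otherwise. These visits precede $T_l$. On the visits within the quota, $w_j^\circ$ and $w_j^{(l)}$ differ by $O(\eta)+o(1)$. The other visits with $w_j^{(l)}\ne0$ number at most $\{O(\eta)+o(1)\}n$. The implied constants depend only on $m$. With Lemma \ref{l2}, this gives
\begin{equation}\label{ideal}
\frac1n\sum_{j<t}(w_j-w_j^{(l)})^2\le O(\eta)+o(1).
\end{equation}

\textbf{Part 2: the limit.} For fixed $e$, all these bounds are uniform over designs and over models with constant $e$. We can therefore let $e=e_k\to\infty$ so slowly that the errors in \eqref{lin} remain $o(n^{-1/2})$ and $o(1)$, and that \eqref{ideal} and the failure probabilities tend to zero. The sequence $e_k$ depends on neither the model nor the design, and it eventually exceeds $C_0$.

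By \eqref{ideal}, the difference between $\sqrt n\,\Xi_{T_l}$ and
\[
n^{-1/2}\sum_{j<n}(2A_j-1)\,w_j^{(l)}\nu_{A_j}(S_j)\,\varepsilon_j
\]
is a martingale whose predictable variation tends to zero in probability. The difference is thus $o_p(1)$. The displayed martingales have increments $O(n^{-1/2})$. When $T_K$ exists and $l\le l'$, their predictable covariation is a Riemann sum for
\[
\sum_a\int\frac{\nu_a^2\sigma_a^2}{m_a^{(l)}m_a^{(l')}}\,m_a^{(l)}=\sigma^2(m^{(l')}),
\]
with error $o(1)$ uniformly in the positions of the visits within the cells. The martingale central limit theorem and the Cram\'er--Wold device give joint normality. The same Riemann sum, with \eqref{lin} and \eqref{ideal}, gives consistency of $\widehat\sigma_l$. \qed

\subsection{Proof of Theorem \ref{t2}}
Fix an epoch $k$ and an active rule $i$. By \eqref{pin}, applied once for each treatment, $V$ violates \eqref{con1} at some $t\le n$ with probability at most $4e^{-x}$. At $v=V$, each product in \eqref{con2} is a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. The total is $6e^{-x}=\alpha_k2^{-i}$. Summing over $i$ and $k$, we have $V\in\mathcal C_t$ at all looks with probability at least $1-\alpha$. \qed

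\subsection{Proof of Theorem \ref{t3}}
Let $\eta\in(0,1/4)$ be small. Below, $O(\eta)$ hides only constants that depend on $C_0,\gamma,d,\kappa$. By C2 and \eqref{nu}, $\sigma(m)$ lies between two positive constants of this kind for all $m\in\mathcal M$.

\textbf{Part 1: a finite list of rules.} Put $\theta=\eta/(4C_0)$ and take $\rho,R,L$ from Lemma \ref{l2}. The class $\mathcal M$ is equicontinuous and bounded above and below. So there is a finite list of step pairs such that, for every $m\in\mathcal M$ and $u\in[1/2,1]$, one of them satisfies
\begin{equation}\label{mu}
(1-2\eta)\,um\le\mu\le(1-\eta)\,um.
\end{equation}
Let $W^*\ge1$ be the largest $W$ among the resulting plans. By \eqref{nu} and compactness, a finite list of rational polynomials approximates every possible $\nu_a$ to within $\eta/W^{*2}$ in $H$. A finite list of rationals $\chi$ approximates every possible $1/\sigma(\mu)$ to within relative error $\eta$. Together these form a finite list of rules that depends only on $\eta$ and $C_0$.

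Put $y=\beta_k+C_1$. Here $C_1\ge1$ is so large that $x\le y$ for all listed rules, and that $10e^{-C_1}$ times the number of listed plans is at most $\eta$. In a regular epoch, $\Delta^2\le2C_1B_k^{-C}$ and $k\ge C$. Since $B_k\ge2$, taking $C$ large makes $k$ as large, and $B_k\Delta^\zeta$ as small, as we wish. In particular, all listed rules are active and have $\lambda\bar X\le\eta$. Lemma \ref{l3}, with $B=B_k$, holds for all listed plans on an event $E_k$ of probability at least $1-\eta\alpha_k-2^{-k}$.

\textbf{Part 2: a bound on $\mathcal C_t$.} Work on $E_k$, and let $m\in\mathcal M$ be covered at a time $t$ of epoch $k$. Choose $\mu$ by \eqref{mu} with $u=t/n$, and choose $\phi_a$ and $\chi$ to match $\nu_a$ and $1/\sigma(\mu)$. This choice may depend on the data, since $E_k$ covers the whole list. We have $N_t(a,Q)-n_{a,Q}\ge\eta nh^d/(2C_0)-1$, so $t$ is $\theta$-complete.

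Let $v\in\mathcal C_t$. By \eqref{con1} and $x\le y$, the second part of Lemma \ref{l3} applies to $v$. The base weights are at most $1/\mu_a$ and sum to $nh^d$ in each cell. Hence
\[
\frac1n\sum_{j<t}(w_j^\circ)^2(\nu_{A_j}^2\sigma_{A_j}^2)(S_j)\le\sigma^2(\mu)+O(h^{1/2}).
\]
By Lemma \ref{l2} and the triangle inequality, replacing $w_j^\circ$ by $w_j$ adds $O(\eta)$. Replacing $\sigma_{A_j}^2(S_j)$ by $\varepsilon_j^2$, then $\varepsilon_j$ by $\varepsilon_j(v)$, and then $\nu_a$ by $\phi_a$ each adds $O(\eta)$ as well. These three steps use \eqref{noise}, the bound on $\|v_a-V_a\|_H$, and the choice of $\phi_a$. Thus $n^{-1}\sum_jX_j^2(v)\le\sigma^2(\mu)+O(\eta)$.

For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2/2-|z|^3$. Therefore \eqref{con2} implies
\[
\frac1n\Big|\sum_jX_j(v)\Big|\le\frac x{n\lambda}+\lambda\Big(\frac12+\eta\Big)\frac1n\sum_jX_j^2(v)\le\{1+O(\eta)\}\,\sigma(\mu)\Delta.
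\]
The average $n^{-1}\sum_jX_j(v)$ equals $M_{t,1}(v,\phi_1)-M_{t,0}(v,\phi_0)$. By \eqref{con1}, replacing $\phi_a$ by $\nu_a$ changes it by $O(\eta)\Delta$. By \eqref{mu}, $\sigma^2(\mu)/n\le\sigma^2(m)/\{(1-2\eta)t\}$. Substituting in \eqref{exp} and taking $m$ to attain $\widetilde\sigma_t$, we obtain
\begin{equation}\label{key}
|\tau(v)-\tau_0-\Xi_t|\le\{1+O(\eta)\}\,\widetilde\sigma_t\sqrt{2(\beta_k+C_1)/t}\qquad\text{for all }v\in\mathcal C_t.
\end{equation}
The term $\Xi_t$ belongs to the chosen plan and does not depend on $v$. This proves (a), for $\eta$ small and $C\ge C_1$.

\textbf{Part 3: the stopping time.} By \eqref{pin}, in epoch $k$ some listed plan has $\max_t|\Xi_t|>\eta\tau_0$ with probability at most $C_2\exp(-c_2 2^k\tau_0^2)$. The constants $C_2,c_2$ do not depend on $C$. Inequality \eqref{stop} can hold only if $2^k\tau_0^2\ge cC$, where $c>0$ comes from the lower bound on $\sigma(m)$. For large $C$, the sum of these probabilities over such epochs is at most $\eta$. The events $E_k$ of the regular epochs fail with total probability at most $\eta+2^{1-C}$.

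Outside these events, let $t$ lie in a regular epoch and satisfy \eqref{stop}, with $C\ge(1+\epsilon)C_1$. By \eqref{key}, every $v\in\mathcal C_t$ has
\[
\tau(v)\ge\tau_0\Big\{1-\eta-\frac{1+O(\eta)}{\sqrt{1+\epsilon}}\Big\}.
\]
This is positive when $\eta$ is small in terms of $\epsilon$. Hence $\widehat T\le t$. \qed

\subsection{Proofs of Theorem \ref{t4} and Corollary \ref{cor}}\label{a:low}
\textbf{Part 1: the alternatives.} Under C3, the functions $r_a$, $V_a=r_a+\gamma P_aV_a$, $\sigma_a^2$ and $\nu_a$ are in $C^\kappa$. The score $\xi_j$ is bounded, conditionally centered and smooth in both states. So for small $\delta$ the tilted densities are probability densities with the smoothness in C3, and they satisfy C1 and C2 with a common constant. Under $\prob_\delta$, the original residual $\varepsilon_j$ has conditional mean $\delta(2a-1)\nu_a\sigma_a^2/\{m_a\sigma^2(m)\}$. The value function changes by $(I-\gamma P_a^\delta)^{-1}$ applied to this function. Since $P_a^\delta-P_a=O(\delta)$ as an operator on bounded functions, \eqref{nu} shows that the effect is $\delta+O(\delta^2)$.

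\textbf{Part 2: change of measure.} Put $\beta=\log(J/\alpha)$, which tends to infinity. The design cancels from the likelihood ratio, whose logarithm is $\ell_t=\sum_{j<t}\log(1+\delta\xi_j)$. Under $\prob_\delta$, its compensator is $\{1+O(\delta)\}\delta^2I_t/2$, and its martingale part has predictable variation at most $C\delta^2I_t$. Kolmogorov's maximal inequality, applied to the stopped martingale, gives the following for $\delta=\delta_l$ and large $J$.
\begin{itemize}
\item Outside an event of probability $C/(\epsilon^2\beta)$, we have $\ell_t\le(1-\epsilon/2)\beta$ as long as $\delta^2I_t/2\le(1-\epsilon)\beta$.
\item Outside an event of probability $C\beta^{-1/3}$, we have $\ell_t\le2\beta^{-1/3}$ as long as $\delta^2I_t\le1/\beta$.
\end{itemize}
By the second statement and a change of measure at $T'$,
\[
\prob_{\delta_l}(T'<\infty,\ \delta_l^2I_{T'}\le1/\beta)\le e^{2\beta^{-1/3}}\alpha+C\beta^{-1/3}=\alpha+o(1).
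\]
Let $G_l=\{T'<\infty,\ 1/\beta<\delta_l^2I_{T'}\le2(1-\epsilon)\beta\}$. The first statement gives $\prob_{\delta_l}(G_l)\le e^{(1-\epsilon/2)\beta}\prob_0(G_l)+o(1)$. Each outcome lies in at most $1+\log_4(2\beta^2)$ of the events $G_l$, so $\sum_l\prob_0(G_l)\le C\alpha\log\beta$. Since $e^\beta=J/\alpha$, the average of $\prob_{\delta_l}(G_l)$ is at most $Ce^{-\epsilon\beta/2}\log\beta+o(1)$, which tends to zero. This proves Theorem \ref{t4}.

\textbf{Part 3: the corollary.} Write $\beta^*=\log(1/\alpha)+\log\log(1/\delta)$ and $t=\lfloor(1+\epsilon)t^*(\delta)\rfloor$. The epoch of $t$ has $k=O\{\log(1/\delta)+\log\beta^*\}$, so $\beta_k\le(1+o(1))\beta^*$. This epoch is regular for small $\delta$, because $\beta_k/t=O(\delta^2)$. Enlarge $C_0$ so that $um\in\mathcal M$ for all $u\in[1/2,1]$. By \eqref{counts} and the continuity of $\nu_a$ and $\sigma_a^2$ in $\delta$, we have $\widetilde\sigma_t^2\le\{1+o_p(1)\}\sigma^2(m)$. Now apply Theorem \ref{t3}(b) with any accuracy smaller than $\epsilon$. Inequality \eqref{stop} holds at $t$ with probability tending to one, and the first claim follows because the accuracy is arbitrary.

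For the second claim, let $t=\lfloor(1-\epsilon)t^*(\delta_l)\rfloor$. The martingale law of large numbers and $\bar\mu_t\to m$ give $I_t/t\to1/\sigma^2(m)$ in probability. Also $\log\log(1/\delta_l)=\log J+O(1)$. Since $I_t$ is nondecreasing, $T'\le t$ implies $\delta_l^2I_{T'}/2\le(1-\epsilon/2)\log(J/\alpha)$, outside an event of vanishing probability. Theorem \ref{t4} completes the proof. \qed

\end{document}
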